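\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\liff}{\leftrightarrow}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ar}{\mathbf{R}}
\newcommand{\init}{_{\mathit{init}}}
\newcommand{\start}{\mathit{start}}
\newcommand{\Int}{\mathit{Int}}
\newcommand{\id}{\mathit{id}}
\newcommand{\Inj}{\mathit{Inj}}
\newcommand{\Sol}{\mathit{Sol}}
\newcommand{\Sim}{\mathit{Sim}}
\newcommand{\Sat}{\mathit{Sat}}

\title{State Evolution Axioms without Stratification\\ over Countable Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

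\begin{document}
\maketitle

\begin{abstract}
In the hybrid temporal situation calculus of Batusov, De Giacomo and
Soutchanski, laws of continuous change are compiled into state evolution axioms.
Regression is known to work when these axioms are stratified, which excludes
laws with feedback. We determine exactly when arbitrary first-order laws can be
compiled into \emph{explicit} axioms, with no temporal fluent on the right-hand
side. We assume countably many objects, Borel dependence on real arguments, the
standard reals with a predicate for the integers, and a definable class of legal
states. Explicit axioms then exist if and only if the laws have a unique solution
in every legal state and this solution is invariant under an
Ehrenfeucht--Fra\"iss\'e game of fixed length played on objects alone.
Invariance is automatic once objects have numerical identifiers, and this yields
regression without stratification. Finally, on a decidable hereditary class of
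finite networks, all uniquely solvable laws have explicit axioms exactly when
tree-depth is bounded, or shrub-depth if only vertices carry data.
\end{abstract}

\section{Introduction}

Reiter's solution to the frame problem turns a collection of effect axioms into a
definition of each fluent in terms of the previous situation \cite{reiter}.
Batusov, De Giacomo and Soutchanski \cite{bds} carry this method over to
continuous change. Their Theorem~1 turns the laws that govern a temporal fluent
$f$ into a \emph{state evolution axiom} (SEA)
\begin{equation}\label{eq:sea}
f(\bar x,t,s)=y\ \liff\ \psi_f(\bar x,t,y,s).
\end{equation}
If the SEAs are \emph{stratified}, so that no temporal fluent depends on itself,
then they behave as definitions, and relative satisfiability and regression
follow.

Physical laws are seldom stratified. The position of a mass on a spring depends
on its velocity, and the velocity depends on the position. The rate at which a
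traffic lane drains may depend on the queues in all the other lanes, whose number
need not be known. Such laws may be put in the shape \eqref{eq:sea}, but
substituting the right-hand side for the left never removes the fluents. The
modeller has to supply a solution in closed form.

In this paper we allow the laws to be \emph{any} first-order statement about the
objects and quantities of one situation, and ask when they are equivalent to SEAs
whose right-hand sides mention no temporal fluent. We work with countably many
objects, with functions that are Borel in their real arguments, and with a
definable class of legal states. We also use a predicate for the integers, which
one static axiom defines over the standard reals. In this setting we prove the
following.

\begin{enumerate}
\item Explicit SEAs exist if and only if the laws are \emph{well-posed}, meaning
that they have exactly one solution in each legal state, and have \emph{finite
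depth}, meaning that the solution is invariant under a game of fixed length on
objects (Theorem~\ref{th:main}). The SEAs are obtained from the text of the laws,
without solving them. The least length of the game is the least possible nesting
of object quantifiers. The criterion fails if the integers, the Borel condition
or countability is dropped.
\item For theories whose actions preserve legality, well-posedness can replace
stratification in the relative satisfiability theorem. It can also replace it in
the regression theorem, at the price of one new static function that numbers the
objects. With finite depth, that function is not needed
(Theorems~\ref{th:sat} and~\ref{th:reg}).
\item Over a decidable hereditary class of finite graphs, all well-posed laws have
explicit SEAs if and only if the class has bounded tree-depth. If edges carry no
data, the boundary is bounded shrub-depth. Beyond either boundary, a linear
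differential equation is already a counterexample (Theorem~\ref{th:net}).
\end{enumerate}

These are results on definability. They do not give a decision procedure, and
they leave the proof of well-posedness to the modeller.

Section~\ref{s:bg} recalls the background. Section~\ref{s:main} states the
criterion and defines the new action theories, and Section~\ref{s:example}
applies the criterion to traffic. Section~\ref{s:reg} treats regression,
Section~\ref{s:related} discusses earlier work, and Section~\ref{s:net} treats
networks. Section~\ref{s:concl} concludes. The two longer proofs are in the
Appendix.

\section{Background}\label{s:bg}

\subsection{Hybrid Temporal Situation Calculus}

The language has sorts for objects, reals, actions and situations. Time is real,
and the reals have their standard interpretation. A formula is \emph{uniform} in
a situation term $\sigma$ if it has no other situation term, no quantifier over
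situations, and no occurrence of $\mathit{Poss}$, of $\sqsubseteq$ or of equality
between situations. A \emph{basic action theory} (BAT) \cite{reiter} consists of
the foundational axioms $\Sigma$, which include second-order induction on
situations, the precondition axioms $\D_{ap}$, the successor state axioms (SSAs)
$\D_{ss}$, the unique name axioms for actions $\D_{una}$, and an initial theory
$\D_{S_0}$. We write $\D_0$ for $\D_{una}\cup\D_{S_0}$. We treat $\start(s)$ as an
atemporal fluent, with SSA $\start(do(a,s))=\mathit{time}(a)$.

In \cite{bds}, a real-valued \emph{temporal fluent} $f(\bar x,t,s)$ is described by
temporal change axioms
$\gamma_i(\bar x,s)\land\delta_i(\bar x,y,t,s)\to f(\bar x,t,s)=y$, together with
a closure axiom by which $f$ changes for no other reason. Suppose that every
context $\gamma_i$ supplies a value and that the values supplied never conflict.
Theorem~1 of \cite{bds} shows that these axioms are then equivalent to
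\[
f(\bar x,t,s)=y\ \liff\ \bigvee_i(\gamma_i\land\delta_i)\ \lor\
\Big(y=f(\bar x,\start(s),s)\land\neg\bigvee_i\gamma_i\Big).
\]
The starting value is kept in an atemporal fluent $f\init$, which has an SSA.
A set of SEAs is stratified if the relation ``$f'$ occurs in $\psi_f$'' on
temporal fluents has no cycle. For stratified theories, Theorems~2 and~3 of
\cite{bds} reduce satisfiability and projection to reasoning with $\D_0$. Some
condition is needed, since $f(t,s)=y\liff y=f(t,s)+1$ has the shape
\eqref{eq:sea} and has no model.

\subsection{Real Arithmetic with Integers}

Over the standard reals, the static axiom
\begin{equation}\label{eq:int}
\Int(0)\land\forall u\,(\Int(u)\liff\Int(u+1))\land
\forall u\,(0<u<1\to\neg\Int(u))
\end{equation}
forces $\Int$ to denote the integers. By \emph{arithmetic} we mean the language of
the structure $\Ar=(\R,0,1,+,\cdot,<,\Int)$. Every computable relation on $\N$ is
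definable in $\Ar$. Definability is always without parameters.

We use two classical facts \cite[14.3 and 14.12]{kechris}. The analytic subsets of
$\R^k$ are the projections of the $G_\delta$ subsets of $\R^{k+1}$, and they
include the Borel sets. A function $\R^k\to\R$ is Borel iff its graph is Borel,
iff its graph is analytic.

Let $\mathit{bit}(c,i)$ say that $\lfloor4^{i+1}c\rfloor$ is odd. Every
$S\subseteq\N$ equals $\{i:\mathit{bit}(c,i)\}$ for $c=\sum_{i\in S}4^{-i-1}$. Fix
a computable pairing $\langle\cdot,\cdot\rangle$ and a computable enumeration
$Q_0,Q_1,\dots$ of the rational open boxes of $\R^{k+1}$, and put
\[
U_k(c,\bar u)\ :=\ \exists w\,\forall j{\in}\N\,\exists i{\in}\N\,
\big(\mathit{bit}(c,\langle j,i\rangle)\land(\bar u,w)\in Q_i\big).
\]
This is an arithmetic formula. As $c$ varies, $\{\bar u:U_k(c,\bar u)\}$ ranges over
exactly the analytic subsets of $\R^k$. We omit the index $k$.

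\section{Coupled Temporal Laws}\label{s:main}

There are finitely many fluents, and their parameters $\bar x$ are objects. Let
$\V$ be the finite vocabulary of atemporal fluents and of static symbols on
objects and reals, arithmetic excluded. Static symbols may have real arguments.
We present a predicate by its characteristic function, and an object-valued
function by the characteristic function of its graph. Thus all symbols of $\V$ are
real-valued. We suppress the situation argument when only one situation is
involved.

A \emph{$\V$-formula} is a first-order formula built from $\V$, arithmetic and
equality, with variables for objects and reals. Its \emph{object rank} is the
greatest nesting of object quantifiers in it. Real quantifiers are not counted.

A \emph{state} $A$ is a nonempty, finite or countably infinite set of objects with
an interpretation of $\V$ in which each symbol is a Borel function of its real
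arguments, if it has any. Isomorphisms of states leave the reals fixed. An
\emph{evolution} of $A$ is an interpretation of the temporal fluents in which each
function $t\mapsto f(\bar a,t)$ is Borel on $\R$.

States can be coded by reals. Put $O_0=\N$ and $O_e=\{0,\dots,e-1\}$ for integers
$e>0$. A tuple $\bar c=(e,(c_g)_{g\in\V})$ with $e\in\N$ is a \emph{code} if, for
each $g\in\V$, the relation $U(c_g,\bar n,\bar u,v)$ holds for exactly one $v$
whenever $\bar n$ lists object arguments from $O_e$ and $\bar u$ lists real
arguments. By the facts above, a code determines a state with objects $O_e$.
Conversely, every state is isomorphic to a coded one, because a countable union
of Borel graphs is Borel. Evolutions are coded in the same way by tuples
$\bar d=(d_f)_f$.

A class $\K$ of \emph{legal} states is \emph{definable} if it is closed under
isomorphism and the set of codes of its members is definable in $\Ar$. Examples
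are the class of states that satisfy a given $\V$-sentence, and the class of its
finite members (see step~I in Appendix~\ref{a:main}).

\subsection{Deriving Explicit State Evolution Axioms}

A \emph{system of laws} is a sentence $\Lambda$ built like a $\V$-formula, except
that it may also mention temporal fluents. The conjunction of the change and
closure axioms of \cite{bds} is the motivating case. But $\Lambda$ may also have
cyclic dependencies and contexts that vary with time. It may contain differential
equations, since derivatives have $\varepsilon$--$\delta$ definitions.

We call $\Lambda$ \emph{well-posed} on $\K$ if each $A\in\K$ has exactly one
evolution that satisfies $\Lambda$. This is the \emph{solution} of $A$, and we
write $f^A$ for its components. By uniqueness, isomorphisms of legal states
preserve solutions. We say that $\Lambda$ \emph{has explicit SEAs} on $\K$ if
there are $\V$-formulas $\psi_f$ such that, in each $A\in\K$, the axioms
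\eqref{eq:sea} hold in some evolution, and hold in the same evolutions as
$\Lambda$.

The criterion uses the Ehrenfeucht--Fra\"iss\'e game, with moves on objects only.
For object tuples of equal length, write $(A,\bar a)\equiv_0(B,\bar b)$ if
$a_i=a_j$ holds exactly when $b_i=b_j$, and
\[
g^A(a_{i_1},\dots,a_{i_k},\bar u)=g^B(b_{i_1},\dots,b_{i_k},\bar u)
\]
for all $g\in\V$, all indices and all reals $\bar u$. This includes the symbols
with $k=0$. Write $(A,\bar a)\equiv_{m+1}(B,\bar b)$ if every object $a$ of $A$ has
an \emph{answer} $b$ in $B$ with $(A,\bar aa)\equiv_m(B,\bar bb)$, and vice versa.
These are equivalence relations. Each refines the previous one, and each survives
the deletion of corresponding entries of the tuples.

A well-posed system has \emph{depth at most $m$} on $\K$ if, for all $A,B\in\K$ and
each temporal fluent $f$,
\begin{equation}\label{eq:depth}
(A,\bar a)\equiv_m(B,\bar b)\quad\text{implies}\quad
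f^A(\bar a,t)=f^B(\bar b,t)\ \text{ for all }t.
\end{equation}
It has \emph{finite depth} if this holds for some $m$.

\begin{theorem}\label{th:main}
Let $\K$ be a definable class of (countable, Borel) states, let $\Lambda$ be a
system of laws, and let $m\in\N$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\Lambda$ has explicit SEAs on $\K$ of object rank at most $m$, where the
predicate $\Int$ is allowed.
\item $\Lambda$ is well-posed and has depth at most $m$ on $\K$.
\end{enumerate}
The SEAs can be computed from $\Lambda$, $m$ and the definition of $\K$. For fixed
vocabulary, $\K$ and $m$, their number of symbols is linear in that of $\Lambda$.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:main}.
\end{proof}

The SEA says that some coded legal state, whose coded solution has value $y$ at
time $t$, cannot be told from the present state in $m$ rounds. A first-order
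formula cannot quantify over isomorphisms between the present state and a coded
one, but it can play the game between them. Condition \eqref{eq:depth} says that
this is enough.

\begin{corollary}\label{c:id}
Suppose that $\V$ contains a function $\id$ from objects to reals that is
injective in every member of the definable class $\K$. Let $r\ge1$ bound the
number of object arguments of the symbols of $\V$. Then every system that is
well-posed on $\K$ has explicit SEAs of object rank at most $r$.
\end{corollary}
\begin{proof}
Let $A,B\in\K$ and $(A,\bar a)\equiv_r(B,\bar b)$. The only possible answer to an
object is the object with the same identifier. So matching identifiers gives a
bijection from $A$ to $B$, and it sends $\bar a$ to $\bar b$. Playing the object
arguments of a symbol shows that the bijection preserves that symbol. It is
therefore an isomorphism, and \eqref{eq:depth} holds with $m=r$.
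\end{proof}

The integers, the Borel condition and countability are all needed.

\begin{proposition}\label{p:limits}
The implication from (b) to (a) in Theorem~\ref{th:main} fails
(i) if SEAs may not mention $\Int$,
(ii) if evolutions need not be Borel, or
(iii) if states may be uncountable.
In each case there is a counterexample of depth $0$, on a class axiomatized by one
sentence, with no explicit SEAs of any object rank.
\end{proposition}
\begin{proof}
(i) Let $\V=\{\start\}$, let all states be legal, and take the laws $\dot f=g$,
$\dot g=-f$, $f(\start)=0$, $g(\start)=1$. In the one-object state with
$\start=0$, an explicit SEA without $\Int$ would define the sine function in the
real ordered field. By Tarski's quantifier elimination, its zero set would be a
finite union of points and intervals, which it is not.

For the other two cases, fix a definable coding of finite sequences of reals by
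reals. Let $\Sat\subseteq\R$ code the pairs of an arithmetic formula and an
assignment that satisfies it in $\Ar$. The recursive clauses for satisfaction form
one sentence $T(P)$ in an extra unary predicate, whose only solution is $P=\Sat$.
By Tarski's undefinability theorem, $\Sat$ is not definable in $\Ar$.

(ii) With the same states as in (i), let $\Lambda$ say that $f$ takes values in
$\{0,1\}$ and that $T(\{t:f(t)=1\})$ holds. The solution is unique and is the same
in all states. An explicit SEA, read in the one-object state with $\start=0$,
would define $\Sat$.

(iii) Let the legal states be those in which $\id$ is a bijection onto $\R$. Let
$\Lambda$ say that $f(x,t)$ takes values in $\{0,1\}$, is constant in $t$, and
satisfies $T(\{\id(x):f(x,0)=1\})$. The solution is unique and depends only on
$\id(x)$. An explicit SEA, read in the state with objects $\R$, with $\id$ the
identity and with $\start=0$, would define $\Sat$.
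\end{proof}

The integers are definable from the sine function and the field operations. So
they are present in \emph{any} first-order extension of the real field in which
the oscillator of case (i) has an explicit SEA.

\subsection{Coupled Basic Action Theories}

Fix a definable class $\K$. An interpretation of the situation calculus is
\emph{admissible} if its reals are standard, the symbols of $\V$ at $S_0$ form a
state in $\K$, and its temporal fluents are Borel in time. From now on,
satisfiability and $\models$ refer to admissible interpretations. The last
condition is automatic for models of laws that assert continuity or
differentiability.

A \emph{coupled BAT} over $\K$ is a theory
$\D=\Sigma\cup\D_{ap}\cup\D_{ss}\cup\D_0\cup\{\forall s\,\Lambda(s)\}$ with the
following properties.
\begin{enumerate}
\item There is one precondition axiom for each action symbol and one SSA for each
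atemporal fluent. Their right-hand sides are uniform in $s$ and may mention
temporal fluents. The theory $\D_{S_0}$ is uniform in $S_0$, contains
\eqref{eq:int}, and mentions no temporal fluent.
\item $\Lambda$ is well-posed on $\K$.
\item Actions preserve legality. Precisely, take any admissible model of $\D_0$.
Give the atemporal fluents at $s$ values that form a legal state with its static
symbols, and give the temporal fluents the solution of that state. Then, for every
action $a$, the SSAs determine unique values at $do(a,s)$, and these form a legal
state.
\end{enumerate}
If $\K$ restricts only the objects, the static symbols and the sorts of values of
the fluents, then property~3 follows from the usual consistency condition on SSAs.

\begin{theorem}\label{th:sat}
Let $\D$ be a coupled BAT. Every admissible model of $\D_0$ agrees with some
admissible model of $\D$ on objects, actions, static symbols and the atemporal
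fluents at $S_0$. Hence $\D$ is satisfiable iff $\D_0$ is.
\end{theorem}
\begin{proof}
We adapt the construction of Pirri and Reiter \cite{pirri}. Keep the objects,
actions and static symbols of the given model. Let the situations be the finite
sequences of actions, with $do$ as extension and $\sqsubseteq$ as the prefix
order. The empty sequence receives the given initial state, which is legal. Once a
sequence has a legal state, interpret the temporal fluents there by its solution.
Property~3 then gives a legal state to each extension by one action. Finally,
interpret $\mathit{Poss}$ by the precondition axioms, which is unambiguous by
$\D_{una}$, and make it false for any remaining actions. The result is admissible
and satisfies every axiom of $\D$. The last claim follows since $\D_0\subseteq\D$.
\end{proof}

\section{An Example}\label{s:example}

Consider an intersection with a finite but unknown number of incoming lanes. Cars
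join lane $x$ at a static rate $\mathit{arr}(x)$. The atemporal fluent
$\mathit{green}(x,s)\in\{0,1\}$ gives its signal, and $q(x,t,s)$ is its queue. In
the traffic example of \cite{bds}, a lane drains at a constant rate. We instead
let the rate grow with the lane's own queue and fall with the worst congestion at
the intersection:
\[
q(x,\start(s),s)=q\init(x,s),\qquad
\dot q(x,t,s)=\mathit{arr}(x)-
\frac{\mathit{green}(x,s)\,q(x,t,s)}{1+\max_z|q(z,t,s)|}.
\]
These are first-order laws in which every queue depends on all the queues. The
right-hand side of the differential equation is $2$-Lipschitz in the maximum norm.
By the Picard--Lindel\"of theorem, the system is well-posed on finite states.

Call $(\mathit{arr}(x),\mathit{green}(x),q\init(x))$ the \emph{row} of lane $x$.
Solve the system with one lane for each row that occurs, and copy each trajectory
to all lanes with that row. Copying does not change the maximum, so this gives
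the solution of the original system. Thus $q(x,\cdot)$ depends only on $\start$,
the row of $x$ and the set of rows that occur. All three are preserved by
$\equiv_1$. By Theorem~\ref{th:main}, a single explicit SEA of object rank at most
$1$ describes $q$ for every number of lanes.

Road segments placed in series behave differently. Given a $\V$-formula
$\eta(x,z)$, read as ``$z$ feeds $x$'', let $\Lambda_\eta$ consist of
$q(x,\start)=q\init(x)$ and
\[
\dot q(x,t)=
\begin{cases}
q(z,t)-q(x,t)&\text{if $z$ is the only object that feeds $x$,}\\
-q(x,t)&\text{if there is no such $z$.}
\end{cases}
\]
In a finite state this is a linear system with constant coefficients, so it is
well-posed. An \emph{$n$-chain} is a sequence $v_0,\dots,v_n$ of objects such that
nothing feeds $v_0$ and $q\init(v_0)=1$, while for $i\ge1$ the only object that
feeds $v_i$ is $v_{i-1}$ and $q\init(v_i)=0$.

\begin{lemma}\label{l:chain}
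Let $\K$ be a definable class of finite states in which no symbol has real
arguments. Suppose that for infinitely many $n$ some member of $\K$ has an
$n$-chain, has $\start=0$, and gives all symbols values in $\{0,1\}$. Then
$\Lambda_\eta$ has no explicit SEAs on $\K$.
\end{lemma}
\begin{proof}
By induction on $i$, we have $q(v_i,t)=e^{-t}t^i/i!$. On states with values in
$\{0,1\}$, the relation $\equiv_m$ has finitely many classes for each length of
tuple. This is clear for $m=0$, and an $\equiv_{m+1}$-class is determined by a set
of $\equiv_m$-classes. So for each $m$, the last objects of two chains of
different lengths are $\equiv_m$-equivalent. Their trajectories differ, so
\eqref{eq:depth} fails for every $m$. Apply Theorem~\ref{th:main}.
\end{proof}

By Corollary~\ref{c:id}, the obstacle disappears when the segments are numbered.

\section{Regression}\label{s:reg}

A formula is \emph{regressable} if all its situation terms have the form
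$do([\alpha_1,\dots,\alpha_n],S_0)$, it neither quantifies over nor compares
situations, and the action in each $\mathit{Poss}$ atom begins with an action
symbol. Let $\id$ be a new static function from objects to reals, and let $\Inj$
say that it is injective.

\begin{theorem}\label{th:reg}
Let $\D$ be a coupled BAT over $\K$, with entailment taken over admissible
interpretations.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\Lambda$ has finite depth. From a regressable formula $W$ one
can compute a first-order formula $\Reg[W]$, uniform in $S_0$ and free of temporal
fluents, such that $\D\models\forall(W\liff\Reg[W])$. If $W$ is a sentence, then
$\D\models W$ iff $\D_0\models\Reg[W]$.
\item With no assumption on depth, from a regressable sentence $W$ one can compute
a first-order sentence $\Reg^{\id}[W]$, uniform in $S_0$ and free of temporal
fluents, such that
\[
\D\models W\quad\text{iff}\quad
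\D_{una}\cup\D_{S_0}\models\Inj\to\Reg^{\id}[W].
\]
\item Suppose that every legal state is the initial state of some model of $\D_0$.
If each atom $f(\bar x,t,S_0)=y$ is equivalent under $\D$ to a $\V$-formula at
$S_0$, then $\Lambda$ has finite depth.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) In an admissible model of $\D$, every situation has a legal state, and the
temporal fluents there are its solution. This follows from properties~2 and~3 by
the induction axiom. Hence $\D$ entails the SEAs of Theorem~\ref{th:main} at all
situations.

Remove the $\mathit{Poss}$ atoms from $W$ by the precondition axioms. Then
\emph{flatten} the formula, naming nested terms by quantified variables, so that
fluents occur only in atoms $g(\bar v,\sigma)=v$ where $\bar v$, $v$ and the actions
in $\sigma$ are variables. If $\sigma$ has $n$ actions, give this atom weight $2n$
when $g$ is atemporal and $2n+1$ when $g$ is temporal.

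Define $\Reg$ on these atoms by recursion on weight. An atom of weight $0$ is left
alone. An atom of odd weight is replaced by the right-hand side of its SEA, and an
atom of positive even weight by that of its SSA. In both cases we rename bound
variables, flatten the result and regress its fluent atoms. These have smaller
weight, since an explicit SEA mentions no temporal fluent and an SSA refers to the
previous situation. So the recursion ends.

Let $\Reg[W]$ be the result of regressing every fluent atom. Each step is an
equivalence under $\D$, and only atoms of weight $0$ remain. The truth of
$\Reg[W]$ thus depends only on the part of a model that Theorem~\ref{th:sat}
preserves. So $\D\models\Reg[W]$ iff $\D_0\models\Reg[W]$.

(b) Let $\K'$ consist of the expansions of legal states by an injective $\id$.
This class is definable, and $\D'=\D\cup\{\Inj\}$ is a coupled BAT over it. Every
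admissible model of $\D$ expands to one of $\D'$, because it has countably many
objects. Hence $\D\models W$ iff $\D'\models W$. By Corollary~\ref{c:id}, part (a)
applies to $\D'$. Take $\Reg^{\id}$ to be its regression operator.

(c) By Theorem~\ref{th:sat}, every legal state is initial in a model of $\D$. So
the given $\V$-formulas define the solution of every legal state. They are
explicit SEAs, and Theorem~\ref{th:main} applies.
\end{proof}

\section{Comparison with Previous Approaches}\label{s:related}

The closest work is \cite{bds}, from which we take temporal fluents, the form of
SEAs and the plan of passing from SEAs to satisfiability and regression.
Stratified SEAs become explicit by substitution along the strata. In our setting
they therefore fall under Theorem~\ref{th:main} whenever the functions they define
are Borel. For stratified theories, the results of \cite{bds} need neither
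countability, nor the Borel condition, nor the integers, and in that case we add
nothing to them. Proposition~\ref{p:limits} explains why these assumptions appear
once cycles are allowed.

Batusov and Soutchanski \cite{pddl} express the differential equations of PDDL+
with an interpreted integral symbol, grounding some parameters of processes over a
given finite set of objects. Their axioms have the shape \eqref{eq:sea}, but the
integrand may mention the fluent being defined, so they need not be explicit. The
calculus has also been used to study causation \cite{khan}. We know of no earlier
criterion for the existence of explicit SEAs.

One could handle a projection query by introducing unknown functions for the
trajectories along its action sequence and assuming the laws for them. This leaves
the equations to be solved inside the entailment problem. Theorem~\ref{th:reg}(a)
gives an equivalent formula about the initial situation, also for queries with
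free variables.

The passage from implicit to explicit definitions is the subject of Beth's theorem
\cite{beth}. That theorem is not available here, because the reals are standard,
and it is also known to fail on finite structures \cite{kolaitis}. Games and
universal analytic sets are classical tools. Platzer defines the integers by an
oscillator and codes states by reals in his relative completeness proofs for
differential dynamic logic and its quantified extension
\cite{platzer08,platzer12}. The target logics of those proofs retain modalities
for differential equations. Our construction quantifies over coded solutions and
uses the game to connect them to objects that have no numbering.

The boundaries found in the next section are familiar from the comparison of
first-order and monadic second-order logic. The two coincide on a subgraph-closed
class exactly when it has bounded tree-depth \cite{egt}, and on a hereditary class
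exactly when it has bounded shrub-depth \cite{gh,maehlmann}. Those results do not
cover our laws, which may define functions of any arity from real-valued data.
Our proof borrows the deletion of repeated components from Gajarsk\'y and
Hlin\v{e}n\'y \cite{gh}, and the use of a few sample vertices to complement edges
from Bonnet et al.\ \cite{bonnet}. The deletion works for functions of any arity
because a unique solution has all the symmetries of its state.

\section{Modeling Networks}\label{s:net}

We now ask on which networks well-posedness alone guarantees explicit SEAs, with
no identifiers added. Graphs are finite, undirected and loopless. A class of
graphs is \emph{hereditary} if it is closed under isomorphism and induced
subgraphs.

The empty graph has \emph{tree-depth} $0$. A graph has tree-depth at most $d+1$ if
each component has a vertex whose deletion from it leaves tree-depth at most $d$.
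A class has bounded tree-depth iff the paths that occur as subgraphs of its members
have bounded length \cite[Ch.~6]{sparsity}.

For $d\ge1$, a \emph{$(d,p)$-model} of a graph is a rooted tree whose leaves are the
vertices, all at depth $d$, each with one of $p$ labels. The adjacency of two
distinct vertices must depend only on their labels and on the depth of their least
common ancestor. A class has \emph{bounded shrub-depth} if, for some $d$ and $p$,
all its members have $(d,p)$-models. Such models pass to induced subgraphs, and the
class of paths has unbounded shrub-depth \cite{ganian}. Hence connected graphs with
a $(d,p)$-model have diameter bounded in terms of $d$ and $p$.

We also need the following result of M\"ahlmann \cite[Theorem~1.7]{maehlmann},
which strengthens one of Ossona de Mendez, Pilipczuk and Siebertz \cite{ops}.
\emph{If a hereditary class has unbounded shrub-depth, then there are first-order
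formulas $\delta(x)$ and $\varphi(x,z)$ such that every path is isomorphic to the
graph defined by $\varphi$ on the vertices satisfying $\delta$ in some member of
the class.}

A \emph{network} is a finite state in which a predicate $E$ is the edge relation of
a graph, no symbol has more than two object arguments, and every symbol with two
object arguments vanishes on distinct non-adjacent objects. It has \emph{vertex
data only} if $E$ is the only symbol with two object arguments. Temporal fluents
may have any arity. A \emph{network class over $\G$} is a definable class of
networks whose graphs lie in $\G$ and which is closed under restriction to
nonempty sets of objects.

\begin{theorem}\label{th:net}
Let $\G$ be a decidable hereditary class of finite graphs.
\begin{enumerate}[label=(\alph*)]
\item Every well-posed system on every network class over $\G$ has explicit SEAs
iff $\G$ has bounded tree-depth.
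\item Every well-posed system on every network class over $\G$ with vertex data only
has explicit SEAs iff $\G$ has bounded shrub-depth.
\end{enumerate}
In both unbounded cases, a linear system $\Lambda_\eta$ is a counterexample.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:net}.
\end{proof}

For instance, part (a) covers distribution trees of bounded height, with any
branching and any real capacities. Part (b) covers any number of groups of agents
in which each group is a clique. On such networks, Theorem~\ref{th:reg}(a) applies
to every coupled BAT.

\section{Conclusion}\label{s:concl}

For countable domains and Borel evolutions, and with the integers available, we
have replaced stratification by a necessary and sufficient condition for explicit
SEAs. In this setting feedback is no obstacle to regression. A well-posed system
can fail to have explicit SEAs only because its solution depends on more of the
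relational state than boundedly many nested object quantifiers can inspect.
Identifiers remove this obstacle, and so do shallow networks.

Our SEAs use an undecidable arithmetic. Proposition~\ref{p:limits} shows that this
cannot be avoided in general if exact values are wanted at all times. A natural
next step is to find the corresponding criterion for approximate SEAs over the
real field on bounded time intervals.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{a:main}

\subsection*{Preliminaries}

\begin{lemma}\label{l:ef}
If $(A,\bar a)\equiv_m(B,\bar b)$ and $\theta(\bar x,\bar u)$ is a $\V$-formula of
object rank at most $m$, then for all reals $\bar u$ we have
$A\models\theta(\bar a,\bar u)$ iff $B\models\theta(\bar b,\bar u)$.
\end{lemma}
\begin{proof}
Use induction on $\theta$, for all $m$ at once. By $\equiv_0$, each real term has
the same value on both sides, and the same equalities between objects hold. This
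settles the atoms. Connectives are immediate. For a real quantifier, use the same
witness on both sides. For an object quantifier, use the answer to the witness,
and apply the induction hypothesis with $m-1$.
\end{proof}

If (a) holds, then in each legal state exactly one evolution satisfies $\Lambda$,
namely the one whose graphs are defined by the $\psi_f$. Lemma~\ref{l:ef}, applied
to $\psi_f$, gives \eqref{eq:depth}. So (a) implies (b). We now assume (b).

\subsection*{Derivation}

\begin{enumerate}[label=\Roman*.]
\item \emph{There is an arithmetic formula $\Sol(\bar c,\bar d)$ which holds iff
$\bar c$ codes a legal state and $\bar d$ codes its solution.}

\begin{proof}
Flatten $\Lambda$, so that symbols of $\V$ and temporal fluents occur only in atoms
$g(\bar x,\bar u)=v$ and $f(\bar x,t)=v$ whose arguments are variables. Replace the
object variables by new real variables restricted to $O_e$. Replace these atoms by
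$U(c_g,\bar n,\bar u,v)$ and $U(d_f,\bar n,t,v)$, respectively. Call the result
$\Lambda^*(\bar c,\bar d)$. By induction on formulas, if $\bar c$ and $\bar d$ are
codes, then $\Lambda^*$ holds iff the coded state and evolution satisfy $\Lambda$.
(The same translation shows that a $\V$-sentence gives a definable class.
Finiteness is expressed by $e>0$.)

Let $\Sol$ be the conjunction of the definition of $\K$, the formulas
$\forall\bar n{\in}O_e\,\forall t\,\exists!v\,U(d_f,\bar n,t,v)$, and $\Lambda^*$.
Each function of $t$ coded in this way has an analytic graph, so it is Borel. Thus
$\bar d$ codes an evolution, and by well-posedness it satisfies $\Lambda$ iff it is
the solution.
\end{proof}

\item \emph{There are $\V$-formulas $\Sim_j(\bar x,\bar n,\bar c)$ of object rank $j$
such that, if $\bar c$ codes a state $C$ and $\bar n$ lies in $O_e$, then
$A\models\Sim_j(\bar a,\bar n,\bar c)$ iff $(A,\bar a)\equiv_j(C,\bar n)$.}

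\begin{proof}
Let $\Sim_0$ be the conjunction of all formulas $x_i=x_{i'}\liff n_i=n_{i'}$ and all
formulas
\[
\forall\bar u\ U\big(c_g,n_{i_1},\dots,n_{i_k},\bar u,\,
g(x_{i_1},\dots,x_{i_k},\bar u)\big),\qquad g\in\V .
\]
There are finitely many of these. Let $\Sim_{j+1}(\bar x,\bar n,\bar c)$ be
\[
\forall x\,\exists n{\in}O_e\,\Sim_j(\bar xx,\bar nn,\bar c)\ \land\
\forall n{\in}O_e\,\exists x\,\Sim_j(\bar xx,\bar nn,\bar c).
\]
These formulas transcribe the definition of $\equiv_j$. The variable $n$ is real,
so each step adds one to the object rank.
\end{proof}

\item \emph{In every $A\in\K$, the graph of $f^A$ is defined by}
\[
\psi_f(\bar x,t,y)\ :=\ \exists\bar c\,\exists\bar d\,\exists\bar n{\in}O_e\,
\big[\Sol(\bar c,\bar d)\land\Sim_m(\bar x,\bar n,\bar c)\land
U(d_f,\bar n,t,y)\big].
\]

\begin{proof}
Suppose $f^A(\bar a,t)=y$. Take an isomorphism from $A$ onto a state $C$ with a code
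$\bar c$, and let $\bar n$ be the image of $\bar a$. Then $C$ is legal. Its solution
is Borel, so it has a code $\bar d$. The isomorphism gives
$(A,\bar a)\equiv_m(C,\bar n)$ and $f^C(\bar n,t)=y$. So $\psi_f(\bar a,t,y)$ holds.

Conversely, suppose $\psi_f(\bar a,t,y)$ holds in $A$. By I and II, there is a legal
state $C$ with $(A,\bar a)\equiv_m(C,\bar n)$ and $f^C(\bar n,t)=y$. By
\eqref{eq:depth}, $f^A(\bar a,t)=y$.
\end{proof}
\end{enumerate}

By III, an evolution of a legal state satisfies \eqref{eq:sea} for all $f$ iff it is
the solution, that is, iff it satisfies $\Lambda$. The formulas $\psi_f$ have object
rank $m$, and their construction is effective. Only the part $\Lambda^*$ depends on
$\Lambda$, and its size is linear in that of $\Lambda$. \qed

\section{Proof of Theorem~\ref{th:net}}\label{a:net}

\subsection*{Preliminaries}

In steps I--VI, all states are networks in one fixed vocabulary, and they need not
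be legal unless we say so. Fix a system $\Lambda$ that is well-posed on a network
class $\K$. Let $N\ge1$ bound the number of distinct object variables in $\Lambda$.
We write $A|X$ for the restriction of $A$ to a set $X$ of objects, and $A-\bar a$
for the graph of $A$ with the entries of $\bar a$ deleted.

Let $X$ contain the entries of $\bar a$. We call $(A|X,\bar a)$ a \emph{pruning} of
$(A,\bar a)$ if, for every $Y\subseteq X$ with $|Y|<N$ and every object $b$ of $A$,
some automorphism of $A$ fixes $\bar a$ and $Y$ pointwise and sends $b$ into $X$.
Write $(A,\bar a)\rightsquigarrow(C,\bar c)$ if a finite, possibly empty, sequence of
prunings leads from $(A,\bar a)$ to an isomorphic copy of $(C,\bar c)$. In this
appendix $\bar c$ denotes a tuple of objects.

We call $(A,\bar a)$ \emph{$m$-reducible} if there is a single $(C,\bar c)$ such that
$(B,\bar b)\rightsquigarrow(C,\bar c)$ for every network
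$(B,\bar b)\equiv_m(A,\bar a)$. This property persists when $m$ increases.

\subsection*{Derivation}

\begin{enumerate}[label=\Roman*.]
\item \emph{If $A\in\K$ and $(A,\bar a)\rightsquigarrow(C,\bar c)$, then $C\in\K$ and
$f^A(\bar a,t)=f^C(\bar c,t)$ for every $f$ of the matching arity and every $t$.}

\begin{proof}
It suffices to treat one pruning $(A|X,\bar a)$. The state $A|X$ is legal, since $\K$
is closed under restriction. Let $F$ be the solution of $A$. By uniqueness, every
automorphism of $A$ preserves $F$.

We claim that $(A,F)$ and its restriction to $X$ agree on every subformula of
$\Lambda$, under every assignment whose objects lie in $X$. In the induction, the
only case that needs an argument is a formula $\exists x\,\theta$ that holds in
$(A,F)$ with an object $b$ as witness. Let $Y$ be the set of values of its free
object variables. Then $|Y|<N$, so an automorphism fixing $Y$ moves $b$ to a
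witness in $X$.

Thus the restriction of $F$ satisfies $\Lambda$, and it is the solution of $A|X$.
\end{proof}

\item \emph{If $(A,\bar aa)$ is $m$-reducible, then $(A,\bar a)$ is
$(m+1)$-reducible. If $A-\bar a$ has at most $p$ vertices, then $(A,\bar a)$ is
$(p+1)$-reducible.}

\begin{proof}
Let $(B,\bar b)\equiv_{m+1}(A,\bar a)$, and let $b$ answer $a$. Then $(B,\bar bb)$
reduces to the target fixed for $(A,\bar aa)$. A pruning remains a pruning when the
last distinguished object is forgotten. This proves the first claim. If $\bar a$
lists all objects, then every $(B,\bar b)\equiv_1(A,\bar a)$ is isomorphic to
$(A,\bar a)$. The second claim follows from this and the first.
\end{proof}

\item For a component $X$ of $A-\bar a$, call $(A|(X\cup\bar a),\bar a)$ its
\emph{piece}. \emph{Suppose that all components have diameter at most $h$ and all
pieces are $m$-reducible. Then $(A,\bar a)$ is $(m+h+N+2)$-reducible.}

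\begin{proof}
By II we may assume that there is a component. Let
$(B,\bar b)\equiv_{m+h+N+2}(A,\bar a)$. Being at distance at most $j$ in the graph
without the distinguished objects is expressible with object rank at most $j$. By
Lemma~\ref{l:ef}, $B-\bar b$ has no two vertices at distance exactly $h+1$, so its
components also have diameter at most $h$. In both networks, lying in the same
component is therefore expressed by one formula of object rank at most $h$.

Define the \emph{type} of a component to be the $\equiv_m$-class of its piece.
Suppose that $(A,\bar ax)\equiv_{m+h}(B,\bar bz)$, with $x$ outside $\bar a$. After
each of the next $m$ moves, at least $h$ rounds remain. So by Lemma~\ref{l:ef}, a
move in the piece of $x$ is answered in the piece of $z$, and vice versa. Hence the
components of $x$ and $z$ have the same type.

Now choose, in either network, $j\le N$ vertices from distinct components of a type
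$\tau$, and play them. At least $m+h$ rounds remain, so the answers lie in distinct
components of type $\tau$. Let $n_\tau$ be the minimum of $N$ and the number of
components of type $\tau$. We have shown that $n_\tau$ is the same in $A$ and in $B$.

For each type $\tau$ that occurs in $A$, reducibility gives a target $C_\tau$ to which
all pieces of that type reduce. Fix these targets independently of $B$. An
automorphism of a piece that fixes $\bar b$ extends by the identity to the whole
network, because symbols have at most two object arguments and vanish between
different components. So a pruning of a piece is a pruning of the whole network.
This remains true after other pieces have been pruned. Treating the pieces one at
a time, we replace each piece of type $\tau$ in $B$ by a copy of $C_\tau$.

Two such copies can be exchanged by an automorphism that fixes everything else. If
there are more than $N$ copies of $C_\tau$, delete all but $N$ of them, keeping
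$\bar b$. This is a pruning: a set $Y$ with $|Y|<N$ misses one of the kept copies
outside $\bar b$, and any deleted copy can be exchanged with that one.

What remains consists of $n_\tau$ copies of each $C_\tau$, glued along the
distinguished tuple, with all symbols vanishing between copies. Up to isomorphism,
this does not depend on $B$.
\end{proof}

\item Suppose that there is vertex data only. The \emph{profile} of a vertex outside
$\bar a$ is the set of positions $i$ such that it is adjacent to $a_i$. For a
symmetric relation $Z$ on sets of positions, obtain $A^Z$ by reversing the adjacency
of every two distinct vertices outside $\bar a$ whose profiles are related by $Z$.
\emph{If $(A^Z,\bar a)$ is $m$-reducible, then so is $(A,\bar a)$.}

\begin{proof}
The operation applies to any network with a distinguished tuple of this length. It
leaves profiles unchanged, so it is its own inverse. It commutes with restriction to
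sets containing the tuple, and with isomorphisms that respect the tuple. Hence it
preserves $\rightsquigarrow$. For any list of objects that includes the tuple, the
new adjacencies within the list are determined by the old ones within the list. So
the same answers work in the game, and the operation preserves $\equiv_m$.

If $(C,\bar c)$ is the target for $(A^Z,\bar a)$ and $(B,\bar b)\equiv_m(A,\bar a)$,
it follows that $(B^Z,\bar b)\rightsquigarrow(C,\bar c)$. Therefore
$(B,\bar b)\rightsquigarrow(C^Z,\bar c)$.
\end{proof}

\item \emph{For each $d$ there is an $m_d$ such that $(A,\bar a)$ is $m_d$-reducible
whenever $A-\bar a$ has tree-depth at most $d$.}

\begin{proof}
For $d=0$, use II. For $d>0$, each component has a vertex whose deletion from it
leaves tree-depth at most $d-1$. Add this vertex to the tuple of its piece. By
induction and II, the piece is $(m_{d-1}+1)$-reducible. The diameters of the
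components are bounded in terms of $d$, so III applies.
\end{proof}

\item \emph{Suppose that there is vertex data only. For all $d$ and $p$ there is an
$m_{d,p}$ such that $(A,\bar a)$ is $m_{d,p}$-reducible whenever $A-\bar a$ is empty
or has a $(d,p)$-model.}

\begin{proof}
For this proof, having a $(0,p)$-model means having at most $p$ vertices. We use
induction on $d$, for all $p$ at once. Step II covers the empty graph and $d=0$.

Let $d\ge1$. A \emph{branch} is the set of leaves at or below a child of the root.
Write $\ell(u)$ for the label of $u$. There is a symmetric function $\rho$ such that
the adjacency of vertices $u,v$ in different branches is $\rho(\ell(u),\ell(v))$.
Call a label \emph{frequent} if it occurs in at least three branches, and
\emph{rare} if it occurs in one or two. A branch is \emph{special} if it contains a
rare label, so at most $2p$ branches are special. Vertices of the other branches are
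\emph{ordinary}. Their labels are frequent.

For each frequent label, choose three vertices with that label from different
branches. For each rare label, choose one vertex with that label. These
\emph{samples} form a tuple $\bar w$ of length at most $3p$. For vertices outside
$\bar a\bar w$, write $u\sim u'$ if they have the same neighbours among the samples.
If $u\sim u'$, then
\begin{equation}\label{eq:rho}
\rho(\ell(u),j)=\rho(\ell(u'),j)
\end{equation}
in each of two cases.
\begin{itemize}
\item[($\alpha$)] The label $j$ is frequent. Indeed, one of its three samples lies
outside the branches of both $u$ and $u'$.
\item[($\beta$)] Both $u$ and $u'$ are ordinary, and $j$ is any label that occurs.
Indeed, if $j$ is rare then its sample lies in a special branch.
\end{itemize}

Call a pair of vertices outside $\bar a\bar w$ \emph{crossing} if they lie in
different branches and at least one is ordinary. We claim that two crossing pairs
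$(u,v)$ and $(u',v')$ with $u\sim u'$ and $v\sim v'$ have the same adjacency. By
symmetry, assume that $u$ is ordinary. Then ($\alpha$) gives
$\rho(\ell(u),\ell(v))=\rho(\ell(u),\ell(v'))$. This equals
$\rho(\ell(u'),\ell(v'))$, by ($\beta$) if $u'$ is ordinary and by ($\alpha$) if $v'$
is ordinary. The claim follows.

Let $Z$ relate two $\sim$-classes, possibly equal, if some adjacent crossing pair has
one end in each. The class of a vertex is determined by its profile over
$\bar a\bar w$, so $Z$ gives an operation as in IV. By the claim, no crossing pair is
adjacent in $A^Z$. Hence each component $X$ of $A^Z-\bar a\bar w$ lies within one
branch or within the union of the special branches.

Put $p'=2p^2\cdot2^{3p}$. We check that $X$ has a $(d-1,p')$-model. If $d=1$, then
branches are single vertices, so $|X|\le2p$. If $d>1$, take the subtrees of the at
most $2p$ branches that meet $X$, identify their roots, and keep only the leaves in
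$X$ and their ancestors. Label each vertex by its old label, its branch and its
$\sim$-class. The new labels and the depth of the least common ancestor determine
both the old adjacency and whether it was reversed.

By induction, all pieces of $(A^Z,\bar a\bar w)$ are $m_{d-1,p'}$-reducible. The
diameters of its components are bounded in terms of $d$ and $p$. Apply III, then IV,
and then II once for each sample. The resulting bound depends only on $d$, $p$
and $N$.
\end{proof}

\item \emph{The bounded cases of the theorem hold.}

\begin{proof}
The graphs $A-\bar a$ with $A\in\K$ are induced subgraphs of members of $\G$. So V in
case (a), or VI in case (b), gives one $m$ such that $(A,\bar a)$ is $m$-reducible for
all $A\in\K$ and all $\bar a$. If $A,B\in\K$ and $(A,\bar a)\equiv_m(B,\bar b)$, then
both reduce to the same $(C,\bar c)$. By I,
$f^A(\bar a,t)=f^C(\bar c,t)=f^B(\bar b,t)$. Thus $\Lambda$ has depth at most $m$, and
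Theorem~\ref{th:main} gives explicit SEAs.
\end{proof}

\item \emph{In the unbounded cases, some $\Lambda_\eta$ has no explicit SEAs.}

\begin{proof}
Let $\V$ consist of $E$, $\start$, $q\init$ and three unary predicates $P_0,P_1,P_2$.
In case (a), add a binary predicate $M$. Let $\K$ be the class of all networks in this
vocabulary whose graphs lie in $\G$. It is closed under restriction. It is definable,
because finite graphs are coded by natural numbers and $\G$ is decidable.

We first find a formula $\varphi(x,z)$ that defines arbitrarily long paths
$v_0,\dots,v_n$ on suitable sets of vertices. In case (a), members of $\G$ contain
arbitrarily long paths as subgraphs. Mark the edges of such a path by $M$, and take
$\varphi=M$. In case (b), take the formula $\varphi$ of M\"ahlmann's theorem.

Interpret $P_j$ as $\{v_i:i\equiv j\pmod 3\}$. Put $\start=0$, and let $q\init$ be $1$
at $v_0$ and $0$ elsewhere. Define
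\[
\eta(x,z)\ :=\ \varphi(x,z)\land\bigvee_{j=0}^{2}
\big(P_j(z)\land P_{(j+1)\bmod 3}(x)\big).
\]
An object feeds $v_i$ exactly when it is a neighbour of $v_i$ on the path with index
congruent to $i-1$ modulo $3$. So $v_0,\dots,v_n$ is an $n$-chain. The system
$\Lambda_\eta$ is well-posed on $\K$, and by Lemma~\ref{l:chain} it has no explicit
SEAs.
\end{proof}
\end{enumerate}

\end{document}
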